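# On Splitting a Semidefinite Constraint of Order at Least Three into Finitely Many Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that the cone of real $n\times n$ positive semidefinite matrices, $n\ge3$, is described exactly by linear equations and finitely many closed convex cones, with any number of auxiliary variables. We show that a single copy of one of these cones already approximates the semidefinite cone to any accuracy, and that $n-1$ copies of it describe the cone of order $n-1$ exactly. If all the cones are semialgebraic, finitely many copies describe the cone of order $n$ exactly. If the distinguished cone has dimension at most $n(n+1)/2$, then up to a linear map it coincides with the semidefinite cone near a boundary point. For nonlinear convex formulations with a Slater point, the same conclusions hold, with $k$ in place of $n$, for the normal cone of a single constraint wherever the matrix has nullity $k\ge3$.

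## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, $N=n(n+1)/2$ its dimension, and $\mathcal S^n_+$ the positive semidefinite cone. A *convex formulation* of $\mathcal S^n_+$ is a system

$$\begin{array}{ll} X=\ell(x), & \\ h_i(x)=0, & i\in\mathcal E,\\ h_i(x)\ge0, & i\in\mathcal I,\end{array}\tag{1}$$

that can be solved for the vector $x$ exactly when $X\succeq0$. The index sets are finite, and $\ell$ and the equality functions are affine. The other $h_i$ are concave, may take the value $-\infty$, and have closed sets $\mathcal F_i=\{h_i\ge0\}$. The vector $x$ may have any length.

The conic counterpart of (1) is a *lift*. A set $S$ has a lift over a finite-dimensional closed convex cone $K$ if

$$S=\pi(K\cap\Lambda)\tag{2}$$

for a linear subspace $\Lambda$ and a linear map $\pi$. Several constraints correspond to a product $K_1\times\dots\times K_m$.

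Vanderbei and Benson [16] compared the smallest-eigenvalue constraint $\lambda_1(X)\ge0$ with $\min_jx_j\ge0$, whose nonsmoothness disappears when it is split into the constraints $x_j\ge0$. They proposed splitting $X\succeq0$ into constraints $d_j(X)\ge0$ on the pivots of an $LDL^T$ factorization, and proved that the pivots are concave and smooth on the positive definite matrices. However, this smoothness stops at the boundary, and the set on which the last pivot is nonnegative is $\mathcal S^n_+$ itself.

Can a better formulation share the semidefinite cone among several constraints, each simpler than the whole? This is possible for the orthant, and also for the second-order cone, which splits into three-dimensional cones [2]. We show that for $n\ge3$, every lift of $\mathcal S^n_+$ over $K_1\times\dots\times K_m$ has one factor $K$ with all of the following properties.

- A single copy of $K$ lifts cones arbitrarily close to $\mathcal S^n_+$ (Theorem 6).
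- The cone $\mathcal S^{n-1}_+$ has an exact lift over $K^{n-1}$ (Theorem 7).
- If $\dim K\le N$, then a linear image of $K$ coincides with $\mathcal S^n_+$ near a boundary point (Theorem 8).
- If all the $K_i$ are semialgebraic, then $\mathcal S^n_+$ has an exact lift over a finite power of $K$ (Theorem 9).

In Section 2, we turn formulations into decompositions of the function $(u^Tv)^2$. Section 3 contains the main technical step, which extracts smooth structure from such a decomposition without any regularity assumption on the cones. Sections 4, 5 and 6 prove the four statements above. In Section 7, we return to nonlinear programming and compare with earlier lower bounds.

Fawzi [5] used the zeros of $(u^Tv)^2$ to show that $\mathcal S^3_+$ has no second-order cone lift. Averkov [1] showed that $\mathcal S^n_+$ has no lift over smaller semidefinite cones. The closest work is that of Saunderson [11], who showed that some factor must have a chain of $n+1$ nonempty faces. These proofs are combinatorial and rest, as ours does, on the factorization theorem of Gouveia, Parrilo and Thomas [6]. We also borrow three ideas. Scheiderer [12, 13] studies lifts through generic points and tensor products of function rings. Benzécri [3] studies limits of a cone under linear maps. The passage from generic continuity to continuity to smoothness follows the regularity theory of functional equations [7].

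## 2 Reformulations of the Question

### 2.1 Constraints—Lifts

Every formulation (1) gives a lift with one factor per inequality. View $\mathcal F_i$ in the space of the variables $x_{[i]}$ on which $h_i$ depends, and let $K_i$ be the closed cone generated by $\mathcal F_i\times\{1\}$. Homogenize $\ell$ and the equations with a new variable $s$, and require $(x_{[i]},s)\in K_i$.

Solutions with $s>0$ are multiples of solutions of (1), and solutions with $s=0$ are limits of these. So $X$ still ranges over $\mathcal S^n_+$. Since $\mathcal S^n_+$ contains no line, $X$ is determined linearly by the vectors $(x_{[i]},s)$. This is a lift over $\prod_iK_i$.

### 2.2 Lifts—Factorizations

Let $\Omega$ be the unit sphere of $\mathbb R^n$, and put $u^\perp=\{v\in\Omega:u^Tv=0\}$. A *window* is a pair $(U,V)$ of open subsets of $\Omega$ such that $U\times V$ contains an orthogonal pair. A subset of an open set is *residual* if its complement there is meager. A *section* of a cone is its intersection with a subspace, and $K^*$ denotes the dual cone.

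The next result is the factorization theorem of [6], adapted to our needs.

**Theorem 1**

1. *Suppose $\mathcal S^n_+$ has a lift over $K_1\times\dots\times K_m$. Then there are pointed sections $C_i$ of the $K_i$, each regarded as a cone in its own span, and maps $a_i:\Omega\to C_i$ and $b_i:\Omega\to C_i^*$ such that*
$$(u^Tv)^2=\sum_{i=1}^m a_i(u)^Tb_i(v).\tag{3}$$
*These maps are continuous at every point of a residual set. They are semialgebraic if all the $K_i$ are.*
2. *Suppose $(u^Tv)^2=a(u)^Tb(v)$ on some window, with $a(u)\in K$ and $b(v)\in K^*$. Then $\mathcal S^n_+$ has a lift over a finite power of $K$.*

**Proof.** (1) Put $K=\prod_iK_i$. The smallest face of $K$ containing $K\cap\Lambda$ is a product of faces of the $K_i$, and faces are sections. Passing to this face and its span, we may assume that $\Lambda$ meets the interior of $K$. The functional $z\mapsto v^T\pi(z)v$ on $\Lambda$ then extends to an element of $K^*$. Let $b(v)$ be the extension of least norm, and let $a(u)$ be the point of least norm in $K\cap\Lambda$ that is mapped to $uu^T$. Their components satisfy (3), and they are semialgebraic if the data are.

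Each map selects the point of least norm from a family of convex sets with closed graph. Its norm is therefore lower semicontinuous, and hence continuous on a residual set of points. At such a point the map itself is continuous, because the point of least norm is unique. Finally, intersect each cone with the orthogonal complement of its lineality space and project $a_i$ onto that complement. This preserves (3).

(2) The action $(u,v)\mapsto(gu,g^{-T}v)$ of $GL_n$ on pairs of lines has two orbits, the orthogonal pairs and the others. The window meets both. Hence every point of $\Omega\times\Omega$ has a product neighborhood on which $(u^Tv)^2$ factors through $K$.

Partition $\Omega$ into finitely many sets, so small that the product of any two lies in such a neighborhood. Multiplying the local factorizations by indicator functions and adding them gives a factorization $\alpha(u)^T\beta(v)$ through some $K^M$ on all of $\Omega\times\Omega$. Let $\Lambda$ be the span of the $\alpha(u)$. For $z\in\Lambda$, the function $z^T\beta(v)$ is a quadratic form $v^T\pi(z)v$. We have $\pi(\alpha(u))=uu^T$, and $\pi(z)\succeq0$ for $z\in K^M\cap\Lambda$. ∎

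## 3 The Smoothness of Orthogonal Families

From now on, $n\ge3$. We write $H^\sigma$ for the $L^2$ Sobolev spaces, and *smooth* means $C^\infty$. We use three standard facts.

**Theorem 2**

1. *A meager subset of a product of two manifolds has meager slices over all but a meager set of base points (Kuratowski–Ulam; see [9]).*
2. *For smooth $\kappa$ on $\Omega\times\Omega$ and $\sigma\ge0$, the operator $f\mapsto\int_{u^\perp}\kappa(u,v)f(v)\,dv$ maps $H^\sigma(\Omega)$ into $H^{\sigma+(n-2)/2}(\Omega)$ (see [14]).*
3. *If a vector function $f$ is continuous and locally in $H^\sigma$, where $\sigma\ge0$, and $\Psi$ is smooth, then $\Psi\circ f$ is locally in $H^\sigma$ (see [15], Chapter 13).*

Fact 2 is usually stated for $\kappa=1$. The general case follows by extending $\kappa$ to a smooth periodic function on $\mathbb R^{2n}$ and summing its Fourier series.

For $E\subset\Omega$, let $E'$ be the set of $u$ for which $E\cap u^\perp$ is not meager in $u^\perp$.

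**Theorem 3** *If $E$ is meager, then $E'$ is meager. Moreover, $E'\cap w^\perp$ is meager in $w^\perp$ for every $w\in\Omega$.*

**Proof.** The orthogonal pairs $(u,v)$ form a fiber bundle over $\Omega$ under either projection. Preimages of meager sets under continuous open maps are meager, so the pairs with $v\in E$ form a meager set. Fact 1, applied in local trivializations over $u$, gives the first claim.

For the second, use the bundle $\{(u,v):u\in w^\perp,\ v\in u^\perp\}$ over $w^\perp$. Since $n\ge3$, the part where $v\ne\pm w$ is open and dense. On that part $(u,v)\mapsto v$ is a bundle projection, whose fiber is the sphere orthogonal to $v$ and $w$. The same argument applies. ∎

Two normalizations will be useful. We *trim* a window by deleting from each side the points orthogonal to no point of the other side. Both sides remain open, and afterwards any nonempty open subset of one side forms a window with the other.

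Residual sets $U_0\subset U$ and $V_0\subset V$ are *saturated* if $V_0\cap u^\perp$ is residual in $V\cap u^\perp$ for every $u\in U_0$, and symmetrically. By applying Theorem 3 countably many times, we can saturate any residual sets by deleting meager sets. Saturated sets have the following property and its symmetric version:

$$\text{if } U_0\ni u_k\to u \text{ and } v\in V\cap u^\perp,\text{ then } v=\lim v_k \text{ with } v_k\in V_0\cap u_k^\perp.\tag{4}$$

**Theorem 4** *Let $(U,V)$ be a window and $G$ a smooth $p\times q$ matrix function on $U\times V$. Let $a$ and $b$ be continuous vector functions on residual sets $U_0\subset U$ and $V_0\subset V$, with $a(u)^TG(u,v)b(v)=0$ at all orthogonal pairs in $U_0\times V_0$. Then on some smaller window there are smooth families of orthogonal projections $P(u)$ and $Q(v)$ such that*

$$Pa=a \text{ on } U_0,\qquad Qb=b\text{ on }V_0,\qquad P(u)G(u,v)Q(v)=0\ \text{ when } u^Tv=0.\tag{5}$$

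**Proof.** A *candidate* consists of a smaller window, residual subsets of its two sides contained in $U_0$ and $V_0$, and continuous families $P,Q$ of orthogonal projections of constant rank on these subsets, satisfying (5) there.

Candidates exist. By trimming and shrinking, we can make each of $a$ and $b$ either identically zero or nowhere zero, and we then project onto their spans. Choose a candidate that maximizes $\operatorname{rank}P+\operatorname{rank}Q$. Trim and saturate it, and call its sets $U,V,U_0,V_0$ again.

We show that $P$ and $Q$ extend smoothly to a smaller window. The identities $Pa=a$ and $Qb=b$ then extend to the original residual sets by continuity. Each step below also has a symmetric version with the two sides exchanged.

*Step 1: each family determines the other.* For $u\in U_0$, put

$$R(u)=\sum_{v\in V_0\cap u^\perp}\operatorname{range}\,G(u,v)Q(v)\ \subset\ \ker P(u).$$

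We claim that equality holds for a dense set of $u$. Fix a nonempty open $O\subset U$, and let $\rho$ be the largest value of $\dim R$ on $O\cap U_0$. Where this value is attained, $R(u)$ has a basis

$$G(u,v_j)Q(v_j)c_j,\qquad j=1,\dots,\rho,\tag{6}$$

with $v_j\in V_0\cap u^\perp$. By (4), the points $v_j$ can follow $u$ as it moves in $U_0$. Hence $\dim R=\rho$ on a relatively open subset of $O\cap U_0$, and $R$ is continuous there. The projection onto the orthogonal complement of $R$ forms a candidate together with $Q$. Maximality gives $R=\ker P$ on that subset.

*Step 2: continuity on dense open sets.* Take a point where $R=\ker P$, together with a basis (6). There are neighborhoods $O$ of this point and $W_j$ of $v_j$ with two properties:

- $u^\perp$ meets every $W_j$ whenever $u\in O$;
- the Gram determinant of (6) is bounded away from zero for all $u\in O$ and $v_j\in W_j\cap V_0$.

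If in addition $u\in U_0$ and all $v_j\in u^\perp$, then (6) is a basis of $\ker P(u)$. Together with (4), this gives the following rule.

(∗) If $u\in O$ and each $W_j\cap u^\perp$ contains a point at which $Q$ has a limit, then $P$ has a limit at $u$.

By Step 1, these sets $O$ have dense union in $U$. Let $V^\circ$ be the corresponding dense open subset of $V$. Since $P$ has a limit at every point of $U_0$, the symmetric version of (∗) shows that $Q$ has a limit at every point of $V^\circ\setminus(U\setminus U_0)'$.

By Theorem 3, the exceptional set $(U\setminus U_0)'$ is meager in *every* $u^\perp$. So (∗) applies to every $u\in O$ for which $u^\perp$ meets all the sets $W_j\cap V^\circ$. These $u$ form an open set, which is dense in $O$ because it contains $O\setminus(V\setminus V^\circ)'$.

Thus $P$ extends continuously to a dense open subset of $U$, and likewise $Q$. Pass to these subsets and trim. By (4) and continuity, $PGQ=0$ now holds at all orthogonal pairs of the window.

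*Step 3: removing the exceptional points.* For $W\subset V$, say that $W$ *determines* $u\in U$ if

$$\sum_{v\in W\cap u^\perp}\operatorname{range}\,G(u,v)Q(v)=\ker P(u).$$

An open set determines an open set of points. Let $U_1$ be the set determined by $V$, and let $V_1$ be the set determined, symmetrically, by $U$. Both are dense by Step 1. Let $U_2\subset U_1$ be the set determined by $V_1$, and let $V_2\subset V_1$ be the set determined by $U_1$.

The sum above is unchanged when $W\cap u^\perp$ is replaced by a dense subset. Therefore

$$U_1\setminus U_2\subset(V\setminus V_1)',\qquad V_1\setminus V_2\subset(U\setminus U_1)'.$$

By Theorem 3, $U_2$ and $V_2$ are dense, and $V_2\cap u^\perp$ is dense in $V_1\cap u^\perp$ for every $u$. Hence $V_2$ determines every point of $U_2$, and symmetrically. Replace the window by $(U_2,V_2)$.

*Step 4: smoothness.* Fix $\bar u\in U$. Finitely many points of $V\cap\bar u^\perp$ determine it. Choose a smooth $\chi\ge0$, compactly supported in $V$ and positive at these points, and put

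$$M(u)=\int_{u^\perp}\chi(v)\,G(u,v)Q(v)G(u,v)^T\,dv.$$

This matrix is continuous in $u$ and positive semidefinite. Its range lies in $\ker P(u)$, with equality at $\bar u$ and hence near $\bar u$. So near $\bar u$, the matrix $P(u)$ is the spectral projection of $M(u)$ for the eigenvalues near zero. This is a smooth function of $M(u)$.

By Facts 2 and 3, if $Q$ is locally in $H^\sigma$ on $V$, then $P$ is locally in $H^{\sigma+1/2}$ on $U$. The same holds with the roles exchanged. Starting from $\sigma=0$, we find that both families lie locally in every $H^\sigma$, and so they are smooth. ∎

## 4 Isolating One Factor

We now apply Theorem 4 twice to divide each term of (3) by $(u^Tv)^2$.

**Theorem 5** *Suppose $n\ge3$ and $\mathcal S^n_+$ has a lift over $K_1\times\dots\times K_m$. Then there are an index $i$, a window $(U,V)$ with saturated residual sets $U_0,V_0$, and an orthogonal pair $(u_0,v_0)\in U_0\times V_0$ with the following properties. Here $a$ is a positive multiple of $a_i$, and $b=b_i$.*

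1. *The maps $a$ and $b$ are bounded and continuous on $U_0$ and $V_0$.*
2. *There are smooth matrix functions $A,B,\Phi$ on the window such that $Aa=a$ on $U_0$, $Bb=b$ on $V_0$, and*
$$A(u)^TB(v)=(u^Tv)^2\Phi(u,v).\tag{7}$$
3. *On $U_0\times V_0$, the continuous function $\phi=a^T\Phi b$ satisfies*
$$a(u)^Tb(v)=(u^Tv)^2\phi(u,v),\qquad \tfrac12\le\phi\le2,\qquad\phi(u_0,v_0)=1.\tag{8}$$

**Proof.** Each term of (3) satisfies $0\le a_i^Tb_i\le(u^Tv)^2$. Apply Theorem 4 to $a_i$ and $b_i$, with the identity matrix for $G$. The smooth matrix $P(u)Q(v)$ vanishes on the regular hypersurface $u^Tv=0$. Hence $PQ=(u^Tv)G_1$ with $G_1$ smooth.

At nonorthogonal pairs of the residual sets we have $|a_i^TG_1b_i|\le|u^Tv|$. By continuity, $a_i^TG_1b_i=0$ at the orthogonal pairs. A second application of Theorem 4 gives projections with $P_1G_1Q_1=(u^Tv)\Phi_i$ and $\Phi_i$ smooth. Then $A=PP_1$ and $B=QQ_1$ have property 2.

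Do this for $i=1,\dots,m$ in turn, shrinking the window each time, and then trim and saturate. The continuous functions $\phi_i=a_i^T\Phi_ib_i$ sum to $1$ on $U_0\times V_0$. Choose an orthogonal pair there and an index $i$ for which $\phi_i$ is positive at that pair. Rescale $a_i$ and shrink the window around the pair. ∎

We call $K=K_i$ the *principal factor*, and we write $C=C_i$ for its section from Theorem 1. Through Section 6, we keep the hypotheses and notation of Theorem 5. We extend $a$ and $b$ to be positively homogeneous of degree two, and $\phi$ of degree zero. We also rotate so that $u_0=e_1$ and $v_0=e_n$.

For $|\varepsilon|<1/n$, put

$$\mathcal S(\varepsilon)=\{X\in\mathcal S^n:X+\varepsilon\operatorname{tr}(X)I\succeq0\}.$$

**Theorem 6** *For every $\varepsilon\in(0,1/n)$, some cone $S$ with $\mathcal S(-\varepsilon)\subset S\subset\mathcal S(\varepsilon)$ has a lift over a single copy of the principal factor.*

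**Proof.** Let $D_j=\operatorname{Diag}(1,j^{-1},\dots,j^{-1},j^{-2})$. If $\xi_1>0$, the direction of $D_j\xi$ tends to $e_1$. If $\eta_n>0$, the direction of $D_j^{-1}\eta$ tends to $e_n$. Outside meager sets of $\xi$ and $\eta$, these directions lie in $U_0$ and $V_0$ for all large $j$. For such vectors, (8) gives

$$a(D_j\xi)^Tb(D_j^{-1}\eta)\longrightarrow(\xi^T\eta)^2.\tag{9}$$

By density and compactness, we can fix finitely many such $\xi$ and $\eta$, and a number $\gamma>0$, so that:

- the cone generated by the $\xi\xi^T$ contains $\mathcal S(-\varepsilon)$;
- the $\eta\eta^T$ span $\mathcal S^n$;
- every $X\notin\mathcal S(\varepsilon)$ has $\eta^TX\eta\le-\gamma\|X\|$ for one of the $\eta$.

Let $\tau_j$ be the sum of $\sum_\eta b(D_j^{-1}\eta)$ and an interior point of $C^*$. Choose that interior point so small that its products with the vectors $a(D_j\xi)$ tend to zero. By John's ellipsoid theorem, there are linear coordinates $z=(t,w)$, with $t=\tau_j^Tz$, in which $C$ becomes

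$$C^{(j)}=\{(t,w):t\ge0,\ w\in t\Gamma_j\}.$$

Here $\Gamma_j$ is a convex body lying between the balls of radii $1$ and $\dim C$ about the origin.

In these coordinates the points $a(D_j\xi)$ are bounded, because their $t$-coordinates are. The functionals $b(D_j^{-1}\eta)$ are bounded as well, because they lie between $0$ and $t$ on $C^{(j)}$. Along a subsequence, these points and functionals converge to limits $\alpha_\xi$ and $\beta_\eta$, and $\Gamma_j$ converges to a body $\Gamma$. After dilating $w$ by factors tending to $1$, we may assume that $\Gamma_j\supset\Gamma$. Then $\alpha_\xi\in C^{(j)}$, and $\beta_\eta^Tz\ge-o(1)\,t$ uniformly on $C^{(j)}$.

Let $\Lambda$ be the span of the $\alpha_\xi$. By (9), and because the $\eta\eta^T$ span, there is a linear map $\pi:\Lambda\to\mathcal S^n$ with

$$\pi(\alpha_\xi)=\xi\xi^T,\qquad\eta^T\pi(z)\eta=\beta_\eta^Tz.$$

The identity $t=\sum_\eta\beta_\eta^Tz$ holds at each $\alpha_\xi$, and hence on $\Lambda$. So every $X\in\pi(C^{(j)}\cap\Lambda)$ satisfies $\eta^TX\eta\ge-o(1)\|X\|$ for all the chosen $\eta$. For large $j$, the cone $\pi(C^{(j)}\cap\Lambda)$ therefore lies in $\mathcal S(\varepsilon)$. It also contains every $\xi\xi^T$. ∎

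Giving up one row and one column makes the lift exact.

**Theorem 7** *The cone $\mathcal S^{n-1}_+$ has a lift over $n-1$ copies of the principal factor.*

**Proof.** Identify $\mathbb R^{n-1}$ with the hyperplane orthogonal to $v_0$. Let $\Lambda$ be the span of the $a(u)$ with $u\in U_0\cap v_0^\perp$. Given $\eta\in\mathbb R^{n-1}$, choose $v_j\in V_0$ with $v_j=v_0+\eta/j+o(1/j)$. For $u\in U_0\cap v_0^\perp$, equation (8) gives

$$j^2a(u)^Tb(v_j)\longrightarrow(u^T\eta)^2\phi(u,v_0).$$

So for each $z\in\Lambda$, the limit of $j^2z^Tb(v_j)$ exists and is a quadratic form $\eta^T\pi(z)\eta$. The map $\pi$ is linear, sends $C\cap\Lambda$ into $\mathcal S^{n-1}_+$, and sends $a(u)$ to $\phi(u,v_0)uu^T$.

Since $a/\phi$ is bounded and $C$ is closed, the cone $S=\pi(C\cap\Lambda)$ contains $uu^T$ for every $u\in U\cap v_0^\perp$. The positive multiples of these $u$ form a nonempty open cone in $\mathbb R^{n-1}$. For each $k\le n-1$, choose an invertible matrix $M_k$ such that the image of this open cone contains every nonzero $\xi$ with $\xi_k=\max_l|\xi_l|$. Then $\sum_kM_kSM_k^T$ contains every $\xi\xi^T$, and so it equals $\mathcal S^{n-1}_+$. ∎

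## 5 Factors of Least Dimension

Call a closed convex cone $S\subset\mathcal S^n$ a *patch* if, for some window $(\tilde U,\tilde V)$,

$$uu^T\in S\quad(u\in\tilde U),\qquad v^TXv\ge0\quad(X\in S,\ v\in\tilde V).$$

**Theorem 8**

1. *If the principal factor has dimension at most $N$, then it is linearly isomorphic to a patch.*
2. *Every patch coincides with $\mathcal S^n_+$ near some matrix of rank $n-1$, and $\mathcal S^n_+$ has a lift over a finite power of it.*

Thus, for $n\ge3$, copies of given cones of dimension at most $N$ can describe $\mathcal S^n_+$ if and only if one of those cones is isomorphic to a patch.

**Proof.** (1) The aim is to show that $\phi$ is locally a product $f(u)g(v)$.

Fix $\bar u\in U_0$ such that $\bar u^\perp$ meets $V$. For small $\xi$ orthogonal to $\bar u$, let $u_\xi$ be the direction of $\bar u+\xi$, and put

$$\alpha(\xi)=\|\bar u+\xi\|^2A(u_\xi)\,a(\bar u).$$

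This function is smooth. With $t=\bar u^Tv$, equation (7) gives

$$\alpha(\xi)^Tb(v)=(t+\xi^Tv)^2\,a(\bar u)^T\Phi(u_\xi,v)\,b(v).\tag{10}$$

Hence $\alpha(0)$ and the first derivatives of $\alpha$ at $0$ are orthogonal to $b(v)$ for all $v\in V_0\cap\bar u^\perp$.

These $n$ vectors are independent. Indeed, suppose $c\,\alpha(0)+\partial_\xi\alpha(0)=0$. Pair this with $b(v)$, divide by $t$, and let $v$ approach a point of $V_0\cap\bar u^\perp$. At each such point we get $(\xi^Tv)\phi(\bar u,v)=0$. Hence $\xi=0$, and then $c=0$.

It follows that the functions $z^Tb(v)$ on $V_0\cap\bar u^\perp$ form a space of dimension at most $\dim C-n$. Differentiating (10) twice shows that this space contains $\phi(\bar u,v)q(v)$ for every quadratic form $q$ on the hyperplane orthogonal to $\bar u$. These functions already fill $N-n$ dimensions. Therefore $\dim C=N$, $C=K$, and the space contains no other functions.

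Taking $z=a(u)$ with $u\in U_0$, we obtain a quadratic form $q$ such that

$$(u^Tv)^2\phi(u,v)=\phi(\bar u,v)\,q(v),\qquad v\in V_0\cap\bar u^\perp.$$

In particular, $0\le q(v)\le4(u^Tv)^2$ on $V\cap\bar u^\perp$. Suppose that $u\ne\pm\bar u$ and that $u^\perp\cap\bar u^\perp$ meets $V$. Then $q$ vanishes to second order on an open part of the hyperplane $u^Tv=0$, so it is a multiple of $(u^Tv)^2$. Consequently,

$$\phi(u,v)/\phi(\bar u,v)\ \text{ is constant on }V_0\cap\bar u^\perp.\tag{11}$$

Since $n\ge3$, saturation lets us choose $u_*\in U_0\cap v_0^\perp$ with $u_*\ne\pm u_0$, and then $v_*\in V_0\cap u_*^\perp$ with $v_*\ne\pm v_0$. There are neighborhoods $\tilde U$ of $u_0$ and $O$ of $u_*$ such that (11) applies to all $u\in\tilde U\cap U_0$ and $\bar u\in O\cap U_0$.

For such $u$, the ratio $\phi(u,v)/\phi(u_0,v)$ is constant on $V_0\cap\bar u^\perp$ for every $\bar u\in O\cap U_0$. By (4) and continuity, the same holds for every $\bar u\in O$. For each $v$ in a neighborhood $\tilde V$ of $v_0$, some $\bar u\in O$ is orthogonal to both $v$ and $v_*$. Hence the ratio is constant on $\tilde V\cap V_0$. This gives $\phi(u,v)=f(u)g(v)$, with $f,g>0$, on the residual sets of the window $(\tilde U,\tilde V)$.

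Replace $a$ by $a/f$ and $b$ by $b/g$, so that $a(u)^Tb(v)=(u^Tv)^2$ there. Choose $v_1,\dots,v_N\in\tilde V\cap V_0$ such that the $v_jv_j^T$ form a basis of $\mathcal S^n$. Define a linear map $T$ by $v_j^TT(z)v_j=z^Tb(v_j)$. Then $Ta(u)=uu^T$, so $T$ is onto and hence invertible. The $a(u)$ therefore span, and $v^TT(z)v=z^Tb(v)$ for all $z$ and all $v\in\tilde V\cap V_0$. Passing to limits in $u$ and $v$ shows that $TK$ is a patch.

(2) The lift is given by Theorem 1. For the first claim, take an orthogonal pair $(u,v)$ in the window of the patch $S$. Let $W$ be an $n\times n$ matrix of rank $n-1$ with columns in $\tilde U\cap v^\perp$, and put $X_0=WW^T$. Write $W=X_0^{1/2}Z$ with $Z$ orthogonal.

If $X\succeq0$ is near $X_0$, then the columns of $X^{1/2}Z$ have directions in $\tilde U$, so $X\in S$. Conversely, if $X\in S$ is near $X_0$, then its smallest eigenvalue has an eigenvector in $\tilde V$, so $X\succeq0$. ∎

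**Remark.** The copositive cone is a patch. It is not isomorphic to $\mathcal S^n_+$, because it has facets. So the agreement in Theorem 8 need not be global, and one cannot take $\varepsilon=0$ in Theorem 6.

**Remark.** Theorem 8(1) fails for $n=2$. The unit disk is the Minkowski sum of the two bodies with support functions $\frac12\pm\frac1{20}\cos3\theta$. Hence $\mathcal S^2_+$ has a lift over the product of the cones over these bodies. Their boundaries are analytic and are not ellipses, so neither contains an arc of a conic.

## 6 Semialgebraic Factors

For semialgebraic cones, neither the error of Theorem 6 nor the loss of order in Theorem 7 is necessary. We use Bertini's theorem in the following form ([8], Theorem 6.3). Suppose a geometrically integral variety in characteristic zero maps to affine space with image of dimension at least two. Then the preimage of the generic hyperplane is geometrically integral.

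**Theorem 9** *If $K_1,\dots,K_m$ are semialgebraic, then $\mathcal S^n_+$ has a lift over a finite power of the principal factor.*

**Proof.** Semialgebraic maps are analytic and algebraic on dense open sets [4]. So we may pass to a smaller window, with connected sides, on which $a$ and $b$ have these properties. By continuity, the identity and the bounds in (8) hold throughout it. Normalize the vectors by $u_1=1$ and $v_n=1$, and write $t=u^Tv$.

*A polynomial multiple of $\phi$.* Let $\mathbb K$ be the field generated over $\mathbb R(u)$ by the components of $a$, and let $\mathbb L$ be the field generated over $\mathbb R(v)$ by those of $b$. The ring $\mathcal R=\mathbb K\otimes_{\mathbb R}\mathbb L$ is free of finite rank over $\mathcal R_0=\mathbb R(u)\otimes_{\mathbb R}\mathbb R(v)$. Its elements define functions on products of dense open sets.

The field $\mathbb K$ contains no square root of $-1$, so the variety with coordinate ring $\mathbb R[u,a]$ is geometrically integral. It maps dominantly to affine space of dimension $n-1\ge2$, and $t=0$ is the generic hyperplane. By Bertini's theorem, $(\mathbb R[u,a]\otimes\mathbb L)/(t)$ is a domain. So is its localization $\mathcal R/(t)$, which is free of positive rank over the domain $\mathcal R_0/(t)$.

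Suppose $F\in\mathcal R$ is not divisible by $t$. Multiplication by $F$ is then injective modulo $t$, so its determinant over $\mathcal R_0$ is not divisible by $t$. By the Cayley–Hamilton theorem, this determinant is a multiple of $F$. Clearing denominators gives

$$FH=p,\qquad H\in\mathcal R,\qquad p\in\mathbb R[u,v],\qquad t\nmid p.\tag{12}$$

In particular, $F$ cannot vanish on an open part of the real hypersurface $t=0$. Applying this observation twice to $a^Tb=t^2\phi$ shows that $\phi\in\mathcal R$. Since $\phi\ge\frac12$, it is not divisible by $t$, and so (12) holds with $F=\phi$.

*Combining translates.* Choose an orthogonal pair $(\bar u,\bar v)$ near which all the functions occurring in $\phi$ and $H$ are analytic. Call a function *separable* if, near this pair, it is a finite sum of products $f(u)g(v)$ of continuous functions.

Homogenize $p$ separately in $u$ and in $v$. Consider the polynomials $p(Mu,M^{-T}v)$ for real matrices $M$ near the identity. They have no common complex zero with $u,v\ne0$. Otherwise $p$ would vanish on an entire $GL_n(\mathbb C)$-orbit of pairs of lines. The closure of either orbit contains all orthogonal pairs, which would contradict $t\nmid p$.

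By the Nullstellensatz, finitely many of these polynomials generate the unit ideal in our affine chart. Put $\phi_k(u,v)=\phi(M_ku,M_k^{-T}v)$ for the corresponding matrices. Using (12), we obtain

$$\sum_kW_k\phi_k=1$$

near $(\bar u,\bar v)$, where all $W_k$ and $\phi_k$ are separable and $\phi_k>0$. Replacing $(W_k,W_l)$ by $(W_k+c\phi_l,\ W_l-c\phi_k)$, for a constant $c$, preserves this identity. By such replacements we can make all terms of the sum equal at $(\bar u,\bar v)$. Every $W_k$ is then positive there.

*Positivity.* Let $W$ be separable, with $W(\bar u,\bar v)>0$. Subtracting $W(u,\bar v)W(\bar u,v)/W(\bar u,\bar v)$ leaves a function that vanishes when $u=\bar u$ or $v=\bar v$. Hence

$$W=f_0g_0+\sum_{j=1}^Jf_jg_j,$$

where $J\ge1$, $f_0,g_0>0$, and $f_j(\bar u)=g_j(\bar v)=0$ for $j\ge1$. With $c=J^{-1/2}$, this becomes

$$W=\tfrac12\sum_{j=1}^J\big[(cf_0+f_j)(cg_0+g_j)+(cf_0-f_j)(cg_0-g_j)\big].$$

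Every factor on the right is positive near $(\bar u,\bar v)$. Substitute these expressions into

$$(u^Tv)^2=\sum_kW_k(u,v)\,a(M_ku)^Tb(M_k^{-T}v).$$

The result is a factorization through a power of $C$ on a window. Theorem 1 turns it into a lift. ∎

## 7 Comparison with Other Formulations and Lower Bounds

We return to the nonsmoothness that prompted [16]. For a feasible point $x$ of (1), let

$$N_i(x)=\{g:g^T(y-x)\ge0\ \text{ for all }y\in\mathcal F_i\}$$

be the inward normal cone of the $i$-th constraint. A *Slater point* is a point that satisfies the equations and lies in the relative interior of every $\mathcal F_i$.

**Theorem 10** *Suppose the formulation (1) has a Slater point. Let $x$ be any feasible point at which $\ell(x)$ has nullity $k\ge3$. Then one of the cones $N_i(x)$ satisfies Theorems 6, 7 and 8(1) as the principal factor, with $k$ in place of $n$. If the sets $\mathcal F_i$ are semialgebraic, it also satisfies Theorem 9.*

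**Proof.** It suffices to lift $\mathcal S^k_+$ over $\prod_iN_i(x)$. Let $L$ be the direction space of the equations, and let $\ell^*$ be the adjoint of the linear part of $\ell$. By [10], Corollary 23.8.1, the inward normal cone of the feasible set at $x$ is $L^\perp+\sum_iN_i(x)$.

The inward normal cone of $\mathcal S^n_+$ at $\ell(x)$ is $\{Y\succeq0:Y\ell(x)=0\}$, which is a copy of $\mathcal S^k_+$. Since $\ell$ maps the feasible set onto $\mathcal S^n_+$, a matrix $Y$ belongs to this cone exactly when

$$\ell^*Y-\sum_ig_i\in L^\perp\quad\text{for some }g_i\in N_i(x).$$

The linear part of $\ell$ maps $L$ onto $\mathcal S^n$, so this relation determines $Y$ linearly from the $g_i$. This is the required lift. ∎

If $h_i$ is finite near $x$, zero at $x$, and positive somewhere, then $N_i(x)$ is generated by the supergradients of $h_i$ at $x$ ([10], Corollary 23.7.1). For the formulation $\lambda_1(X)\ge0$, the supergradients generate exactly $\mathcal S^k_+$.

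Theorem 10 therefore says that, under Slater's condition, no number of further constraints or variables can distribute this singularity. At each point of nullity at least three, one constraint retains all of it, in the sense of Theorem 6. The analogy with splitting $\min_jx_j\ge0$ ends at these points.

The lower bounds of [1, 5, 11] for $\mathcal S^n_+$, $n\ge3$, also follow from our results. Theorem 6 forces $\dim K\ge N$, which excludes smaller semidefinite cones.

For Saunderson's chain of faces, take limits to extend $a$ and $b$ to the whole window, keeping $\frac12(u^Tv)^2\le a^Tb\le2(u^Tv)^2$. Choose a basis $u_1,\dots,u_n$ in $U$ whose first $n-1$ vectors are orthogonal to $v_0$. Perturbing $v_0$ by small multiples of the dual basis gives $v_1,\dots,v_n\in V$ with $u_j^Tv_k=0$ for $j<k$ and $u_k^Tv_k\ne0$. For each $k$, take the face of $C$ on which $b(v_k),\dots,b(v_n)$ vanish. Together with $C$, these faces form a chain of length $n+1$, and so $K$ has such a chain.

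Each earlier theorem bounds one numerical invariant of some factor, whereas Theorems 6–9 recover the semidefinite cone itself from one factor. On the other hand, the methods of [1, 11] apply to other neighborly cones, which we do not treat. We also leave open whether Theorem 9 holds without the semialgebraic hypothesis.
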